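# Monge must stretch: what Lipschitz adversaries can and cannot do

Claude

*Autonomous unpublished manuscript*

## Abstract

An adversary can defeat learning by compressing the optimal transport between classes, and iterating a contraction is a known way to obtain such a compression. We ask what this costs. Can a contractive, or merely Lipschitz, adversary do the damage of an arbitrary attack with a comparable budget?

We first prove a transport theorem for arbitrary distributions. Any attack of budget $\varepsilon$, followed by Gaussian noise of scale $\sigma$, is reproduced up to total variation $6\varepsilon/(\sigma\sqrt L)$ by a random $L$-Lipschitz map. The bound is dimension-free, and the resulting order $\varepsilon^2/\sigma^2$ for $L$ is optimal. We then build a task in $\mathbb R^d$ whose classes can be merged with budget $1/2$, but on which $L$-Lipschitz adversaries need budget of order $\sqrt d/L$ to reduce the transport cost even by one percent.

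In the worst case, contractive adversaries are therefore no better than isotropic noise. Slightly expansive ones can always be boosted: with $C$ times the budget of the attack, the number of $(1+\eta)$-Lipschitz rounds needed is of order $\eta^{-1}\log(\sqrt d/C)$. Our upper and lower bounds on this number agree up to a factor two in the leading term.

## 1 Introduction

In adversarial training (Madry et al., 2018), a learner with classifiers $\mathcal H$ and loss $\ell$ solves

$$\min_{h\in\mathcal H}\ \mathbb E\Big[\max_{\|v\|\le\varepsilon}\ell(Y,h(X+v))\Big].$$

Cranko et al. (2019) proposed to compute the adversary beforehand, as a map applied to the data. They showed that a map which compresses the optimal transport between the classes defeats all Lipschitz classifiers. They also gave a boosting theorem: a weak contraction, composed with itself often enough, achieves any desired compression.

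That theorem does not bound how far the composition moves the data. Repeated contraction eventually sends everything to one point, even when a tiny perturbation would have made the classes identical. This leaves open whether weak, regular maps can be combined into an adversary that is both harmful and cheap. The same question arises whenever attacks come from a generator network or from a few gradient steps. We answer it for the Euclidean norm.

**The first contribution** (Section 4) is a regularity theorem with no assumption on the data. Optimal attacks are discontinuous in general. We show that

> up to a small error, any attack followed by Gaussian noise can be carried out by a random Lipschitz map. Its constant depends only on that error and on the ratio of budget to noise.

The replacement works for all bounded losses and all translation-invariant classes $\mathcal H$ at once.

**The second contribution** (Section 5) is an obstruction. Noise costs $\sqrt d$ times its scale, and one might expect an adversary who knows the distribution and the labels to avoid that factor. It cannot:

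> on some tasks, every adversary with a bounded Lipschitz constant needs $\Omega(\sqrt d)$ times the budget of an unrestricted one.

**The third contribution** (Section 6) combines these results into a boosting theorem that accounts for the budget:

> compositions of maps that may stretch distances by a factor $1+\eta$ can match every attack, and we determine the number of rounds up to a factor two in the leading term.

## 2 Related work

Optimal transport describes the strongest unrestricted attack for two classes (Bhagoji et al., 2019; Pydi and Jog, 2020), for surrogate losses (Frank and Niles-Weed, 2022) and for many classes (García Trillos and García Trillos, 2025). These results give no Lipschitz bound on the attack. Sinha et al. (2018) obtain a well-behaved attack when the model is smooth and the budget is small enough to make the inner problem strongly concave. We need neither condition. Baluja and Fischer (2018) train networks to output attacks.

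Dimension-free Lipschitz transport goes back to Caffarelli (2000); see Ammari and Figalli (2026) and Gwozdz (2026) for recent results. Such theorems give exact deterministic maps between measures with a special structure. The closest to ours is due to Mikulincer and Shenfeld (2023). It sends a Gaussian to a Gaussian mixture, with a constant exponential in the squared diameter of the mixing measure. We allow randomization and an error, and obtain a quadratic constant for arbitrary pairs of measures. For arbitrary pairs, random partitions as used by Lee and Naor (2005) lead to constants that grow with $d$.

Salmona et al. (2022) bound from below the Lipschitz constant needed to reach a prescribed multimodal target. Proposition 4 is an isoperimetric argument of that kind. Theorem 5 needs a different one, because the adversary may move both classes and choose where they meet.

Our upper bound uses the parametrization of Minty (1962), the Lipschitz regularity of displacement interpolation at intermediate times (Villani, 2009, Chapter 8), envelopes in the spirit of Lasry and Lions (1986), and the Alexandrov–Bakelman–Pucci method of contact sets (Caffarelli and Cabré, 1995). The step that removes the dimension is to vary how much noise comes before the attack. Our lower bound combines concentration with symmetry, an idea of Gromov and Milman (1983). It embeds orthonormal orbits by tensor powers, as Khot and Vishnoi (2005) do.

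## 3 Definitions and notations

▷ *Tasks and attacks.* A task is a random pair $(X,Y)$, with $X\in\mathbb R^d$ and $Y$ in a finite set. An attack is any random vector $X'$ defined jointly with $(X,Y)$. Its **budget** is $(\mathbb E\|X'-X\|^2)^{1/2}$, and "of budget $\varepsilon$" means at most $\varepsilon$. This includes attacks confined to balls of radius $\varepsilon$.

We write $W_p$ for the Wasserstein distances and $\mathrm{TV}$ for total variation, with values in $[0,1]$. The vectors $G,G'$ are standard Gaussians, independent of each other and of everything else.

▷ *Lipschitz adversaries.* An **$L$-Lipschitz adversary** is a random family $(a_y)$ of $L$-Lipschitz maps of $\mathbb R^d$, one per label, drawn independently of $(X,Y)$. It produces the attack $a_Y(X)$. Its law may depend on the task in any way.

Independence matters here, since a translation chosen after seeing $X$ can realize any attack. In the transport criterion of Cranko et al. the map is likewise fixed in advance.

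Mixup with a fixed or independently drawn point is $1$-Lipschitz. So is every map that contracts the feature distance of the linear kernel or of a strictly decreasing radial kernel, and so are all compositions of these maps.

▷ *Domination.* A class $\mathcal H$ is translation-invariant if $h(\cdot+v)\in\mathcal H$ whenever $h\in\mathcal H$ and $v\in\mathbb R^d$. Examples are all measurable classifiers, all $K$-Lipschitz classifiers, and balls in the RKHS of a translation-invariant kernel.

**Definition 1.** An attack $X''$ **$\delta$-dominates** an attack $X'$ if, for every loss $\ell$ with values in $[0,1]$ and every translation-invariant $\mathcal H$,

$$\inf_{h\in\mathcal H}\mathbb E\,\ell(Y,h(X''))\ \ge\ \inf_{h\in\mathcal H}\mathbb E\,\ell(Y,h(X'))-\delta .$$

## 4 Main result: the smooth transport theorem

**Theorem 2.** *Let $X,X'$ be random vectors in $\mathbb R^d$ with $\mathbb E\|X'-X\|^2\le\varepsilon^2$. Let $\sigma>0$, $L\ge1$, and let $J\ge 1$ be an integer. There is a random pair $(s,T)$, taking finitely many values and independent of $(X,G,G')$, such that:*

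1. *$s\in(0,\sigma^2)$, and $T$ is a composition of $J$ maps of $\mathbb R^d$ that are each $L^{1/J}$-Lipschitz;*
2. *$\mathbb E\|T(X+\sqrt s\,G)-(X+\sqrt s\,G)\|^2\le\varepsilon^2$;*
3. *the random $L$-Lipschitz map*
$$a(x)=T(x+\sqrt s\,G)+\sqrt{\sigma^2-s}\;G' \tag{1}$$
*satisfies*
$$\mathrm{TV}\big(a(X),\,X'+\sigma G\big)\le\frac{6\,\varepsilon}{\sigma\sqrt L}.$$

(Proof in Appendix A.) Noise alone hides displacements of size about $\sigma$. With a Lipschitz constant $L$, the reach grows to $\sigma\sqrt L$. By item 2, the map $T$ spends no more than the original attack.

**Corollary 3.** *For every task, every attack $X'$ of budget $\varepsilon$, and all $\sigma,L,J$ as above, some $L$-Lipschitz adversary of budget $\varepsilon+\sigma\sqrt d$ satisfies*

$$\mathrm{TV}\big((a_Y(X),Y),\,(X'+\sigma G,Y)\big)\le\delta:=\frac{6\varepsilon}{\sigma\sqrt L}. \tag{2}$$

*It $\delta$-dominates $X'$, and each of its maps is a composition of $J$ maps that are $L^{1/J}$-Lipschitz.*

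(Proof in Appendix A.)

▷ *Relationship with randomized smoothing.* Suppose a classifier $h$ has risk at most $r$, for a loss in $[0,1]$, against all $L$-Lipschitz adversaries of budget $\varepsilon+\sigma\sqrt d$. By (2), the randomized classifier $x\mapsto h(x+\sigma G)$ has risk at most $r+6\varepsilon/(\sigma\sqrt L)$ against *all* attacks of budget $\varepsilon$. Smoothing (Cohen et al., 2019) thus turns robustness to Lipschitz generators into unrestricted robustness, at radii that can be much larger than $\sigma$.

▷ *Optimality.* For a fixed error, Theorem 2 needs $L=O(1+\varepsilon^2/\sigma^2)$. This order cannot be lowered, even for maps that do not have the form (1).

**Proposition 4.** *Let $\sigma=1/(16\sqrt d)$. There are $X,X'$ in $\mathbb R^d$ with $\|X'-X\|\le1$ and the following property. If $L\ge1$ and an independent random $L$-Lipschitz map $a$ of budget $2$ satisfies $\mathrm{TV}(a(X),X'+\sigma G)\le1/4$, then $L\ge d/72$.*

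(Proof in Appendix B.)

## 5 A task that resists Lipschitz adversaries

Proposition 4 concerns the imitation of a given attack. An adversary who only wants to defeat the learner has more freedom. The next theorem shows that this freedom does not remove the dependence on the dimension.

**Theorem 5.** *For every $\delta\in(0,1)$ there is $c_\delta>0$ such that the following holds whenever $L,B\ge1$ and $LB\le c_\delta\sqrt d$. There is a task in $\mathbb R^d$, with uniform labels in $\{-1,1\}$ and compactly supported class distributions $P,N$, such that:*

1. *one deterministic map, which ignores the label and moves each point by at most $1/2$, sends $P$ and $N$ to the same distribution; in particular $W_1(P,N)\le1$;*
2. *one $1$-Lipschitz classifier $h:\mathbb R^d\to[-\frac12,\frac12]$ satisfies, for every $L$-Lipschitz adversary of budget $B$,*
$$\Pr\Big[Y\,h(a_Y(X))\ge\frac{1-\delta}2\Big]\ge1-\delta .$$

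*Consequently, the class distributions after any such adversary are at $W_1$ distance at least $1-3\delta$.*

(Proof in Appendix C.) The data lie on a continuous family of large polygons whose vertices alternate between the two classes. Sliding half an edge merges the classes, but requires a choice of direction. The family is twisted so that some loops return to the same vertex with the two directions exchanged. The signed amount by which a Lipschitz adversary slides therefore has mean zero, and concentration of measure keeps it small on most of the data.

With $L=1$, Theorem 5 applies to all the contractive adversaries listed in Section 3, however many times they are composed.

## 6 From weak to strong adversaries on a budget

Say that a family of adversaries is **$C$-competitive** in dimension $d$ if, for every task and every attack of any budget $\varepsilon>0$, it contains an adversary of budget $C\varepsilon$ that $\frac14$-dominates the attack.

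**Theorem 6.** *There is a universal $c>0$ such that the following hold for all $d\ge1$, $C\ge2$, $L\ge1$, $\eta>0$ and integers $J\ge1$.*

1. *The $L$-Lipschitz adversaries are $C$-competitive if $L\ge(48\sqrt d/C)^2$. They are not if $L\le c\sqrt d/C$.*
2. *The adversaries composed of $J$ maps, each $(1+\eta)$-Lipschitz, are $C$-competitive if*
$$J\ge\frac{2\log(48\sqrt d/C)}{\log(1+\eta)},\qquad\text{and are not if}\qquad J\le\frac{\log(c\sqrt d/C)}{\log(1+\eta)}.$$

(Proof in Appendix D.) For any fixed $L$, the best competitive ratio is $\Theta(\sqrt d)$, and plain Gaussian noise attains it.

Once expansion is allowed, even the constant factor in the budget can be removed. Take $\sigma=\delta\varepsilon/\sqrt d$ in Corollary 3. For $\eta\le1$ and $\delta\le1/2$, it shows that $O(\eta^{-1}\log(d/\delta))$ rounds $\delta$-dominate any attack while using budget $(1+\delta)\varepsilon$.

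## 7 Conclusion

To bring two classes together cheaply, an adversary may first have to pull nearby points apart. Contractions cannot do this, and in the worst case they lose a factor $\sqrt d$ in budget. Any fixed amount of expansion per round removes the loss after logarithmically many rounds, for every distribution.

Two limits of these results should be stated. The least competitive Lipschitz constant is located only between the first and second powers of $\sqrt d/C$, which is the source of the factor two in the number of rounds. Also, Theorem 2 proves existence and does not give an efficient algorithm.

# Appendix

## A Proof of Theorem 2 and Corollary 3

We first attack a single test function, paying a price $\lambda$ for displacement.

**Lemma 7.** *Let $\varphi:\mathbb R^d\to[0,1]$ be Borel, $\lambda>0$ and $L\ge3$. There is a deterministic pair $(s,T)$ as in item 1 of Theorem 2, with $T-\mathrm{Id}$ bounded, such that the map (1) satisfies*

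$$\mathbb E\,\varphi(a(X))-\frac\lambda2\,\mathrm{cost}(s,T)\ \ge\ \mathbb E\,\varphi(X'+\sigma G)-\frac{\lambda\varepsilon^2}2-\frac{16}{L\lambda\sigma^2}.$$

*Here $\mathrm{cost}(s,T)$ is the left side of item 2.*

*Proof.* Put $\tau=1/L$, $\mu=(1-\tau)\lambda$ and $u_t(x)=\mathbb E\,\varphi(x+\sqrt t\,G)$. The function $u_t$ is smooth and solves $\partial_tu_t=\frac12\Delta u_t$. Its derivatives are bounded when $t$ stays away from $0$.

**Step 1: splitting the noise.** For $s\in(0,\sigma^2)$ and $y\in\mathbb R^d$, write $u=u_{\sigma^2-s}$ and consider

$$M_s(y)=\max_z\Big\{u(z)-\frac\mu2\|z-y\|^2\Big\}\in[0,1]. \tag{3}$$

Every maximizer $z$ satisfies

$$\|z-y\|^2\le2/\mu,\qquad \nabla u(z)=\mu(z-y),\qquad A(z):=\nabla^2u(z)/\mu\preceq I. \tag{4}$$

The function $\psi(y)=\|y\|^2/2+M_s(y)/\mu$ is a maximum of affine functions of $y$. It is therefore convex, and $\partial\psi(y)$ is the convex hull of the maximizers. In particular the maximizer $z(y)$ is unique for almost every $y$. Put $v(y)=z(y)-y$.

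Let $F(s)=\mathbb E\,M_s(X+\sqrt s\,G)$. The integrand equals

$$\max_{\|v\|^2\le2/\mu}\Big\{u_{\sigma^2-s}(X+\sqrt s\,G+v)-\frac\mu2\|v\|^2\Big\}.$$

It is locally Lipschitz in $s$, with constant $O(1+\|G\|)$. At each fixed $s$ its maximizer is almost surely unique. The envelope theorem and dominated convergence show that $F$ is differentiable, with

$$F'(s)=\frac\mu2\,\mathbb E\Big[\frac{\langle G,v\rangle}{\sqrt s}-\operatorname{tr}A(z)\Big], \tag{5}$$

where $v$ and $z$ are evaluated at $X+\sqrt s\,G$. Since $0\le F\le1$, the mean value theorem gives $s\in(\sigma^2/4,3\sigma^2/4)$ with $F'(s)\le2/\sigma^2$. Fix this $s$.

**Step 2: the map.** On the graph $\{(y,z):z\in\partial\psi(y)\}$, define $p_t(y,z)=(1-t)y+tz$. For $0<t<1$ this is a bijection onto $\mathbb R^d$. Indeed, the equation $p_t(y,z)=p$ says that $y$ minimizes the strongly convex function $t\psi(y)+(1-t)\|y\|^2/2-\langle p,y\rangle$, and it then determines $z$.

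Take two points of the graph, and denote the differences of their coordinates by $\bar y,\bar z,\bar p_t$. Convexity gives $\langle\bar y,\bar z\rangle\ge0$. Hence

$$\frac{\|\bar p_t\|^2}{t^2}=\Big(\frac{1-t}t\Big)^2\|\bar y\|^2+2\,\frac{1-t}t\,\langle\bar y,\bar z\rangle+\|\bar z\|^2$$

is nonincreasing in $t$. Thus $p_{t'}\circ p_t^{-1}$ is $(t'/t)$-Lipschitz for $0<t<t'\le1$.

Set $T=p_1\circ p_\tau^{-1}$. The times $t_j=L^{j/J-1}$, for $0\le j\le J$, factor $T$ into $J$ maps that are $L^{1/J}$-Lipschitz. The first bound in (4) passes to convex hulls, so for all $p$,

$$\frac\lambda2\|T(p)-p\|^2\le\frac{\lambda(1-\tau)^2}{\mu}\le1. \tag{6}$$

**Step 3: where the map is optimal.** Let $S$ be the set of points $p=p_\tau(y,z)$ for which $z$ is a maximizer in (3). For such a point, $T(p)=z$ and $\mu(z-y)=\lambda(z-p)$. For every $z'$, optimality of $z$ and $\mu\le\lambda$ give

$$u(z')-u(z)\le\mu\langle z-y,z'-z\rangle+\frac\mu2\|z'-z\|^2\le\frac\lambda2\big(\|z'-p\|^2-\|z-p\|^2\big).$$

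Use this on $S$, and use (6) and $0\le u\le 1$ off $S$. For all $p,w\in\mathbb R^d$ we get

$$u(T(p))-\frac\lambda2\|T(p)-p\|^2\ \ge\ u(p+w)-\frac\lambda2\|w\|^2-2\cdot\mathbf 1[p\notin S]. \tag{7}$$

**Step 4: the set $S$ is large.** Let $Z$ be the closed set of points $z$ that maximize (3) at $y(z)=z-\nabla u(z)/\mu$. Almost every $y\in\mathbb R^d$ equals $y(z)$ for exactly one $z\in Z$. The smooth map $p(z)=z-(1-\tau)\nabla u(z)/\mu$ sends $Z$ onto $S$, and it is injective on $Z$ because $T(p(z))=z$.

For every real $b\le1$, the weighted AM–GM inequality and $1-b\le e^{-b}$ give

$$1-(1-\tau)b\ \ge\ (1-b)^{1-\tau}\ \ge\ (1-b)e^{\tau b}.$$

Apply this to the eigenvalues of $A(z)$. On $Z$ we obtain $\det Dp\ge e^{\tau\operatorname{tr}A}\det Dy\ge0$. For any probability density $k$, two applications of the area formula now give

$$\int_Sk=\int_Zk(p(z))\det Dp(z)\,dz\ \ge\ \int_{\mathbb R^d}k\big(y+\tau v(y)\big)\,e^{\tau\operatorname{tr}A(z(y))}\,dy .$$

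Take $k$ to be the density of $x+\sqrt s\,G$, and average over $x\sim X$. Using $e^b\ge1+b$, (4) and (5),

$$\begin{aligned}\Pr[X+\sqrt s\,G\in S]&\ge\mathbb E\exp\Big(\tau\operatorname{tr}A(z)-\frac{\tau\langle G,v\rangle}{\sqrt s}-\frac{\tau^2\|v\|^2}{2s}\Big)\\&\ge1-\frac{2\tau}\mu F'(s)-\frac{\tau^2}{\mu s}.\end{aligned}$$

By the choice of $s$, and since $\tau\le1/3$,

$$\Pr[X+\sqrt s\,G\notin S]\le\frac{4\tau(1+\tau)}{(1-\tau)\lambda\sigma^2}\le\frac8{L\lambda\sigma^2}.$$

Finally, take expectations in (7) with $p=X+\sqrt s\,G$ and $w=X'-X$. We have $\mathbb E\,u(T(p))=\mathbb E\,\varphi(a(X))$ and $\mathbb E\,u(p+w)=\mathbb E\,\varphi(X'+\sigma G)$, which proves the lemma. ∎

*Proof of Theorem 2.* If $\varepsilon=0$ or $L<3$, take $T=\mathrm{Id}$. This suffices because $\mathrm{TV}(x+\sigma G,x'+\sigma G)\le\|x-x'\|/(2\sigma)$.

Otherwise, put $\delta=6\varepsilon/(\sigma\sqrt L)$ and let $g^*$ be the density of $X'+\sigma G$. Each deterministic pair $(s,T)$ as in item 1, with $T-\mathrm{Id}$ bounded, defines a point

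$$\big(\text{density of }a(X),\ \mathrm{cost}(s,T)\big)\in L^1(\mathbb R^d)\times\mathbb R .$$

Let $\mathcal C$ be the convex hull of these points. Its elements correspond to random pairs with finitely many values. It is enough to show that $\mathcal C$ meets the open convex set

$$\mathcal O=\{(g,b):\|g-g^*\|_1<2\delta,\ b<\varepsilon^2\}.$$

Suppose it does not. By the Hahn–Banach theorem there is a nonzero functional $(g,b)\mapsto\int\varphi g-\kappa b$, with $\varphi\in L^\infty$, whose supremum on $\mathcal C$ is at most its infimum on $\mathcal O$. This forces $\kappa\ge0$ and, for every pair $(s,T)$,

$$\mathbb E\,\varphi(a(X))-\kappa\,\mathrm{cost}(s,T)\le\int\varphi g^*-2\delta\|\varphi\|_\infty-\kappa\varepsilon^2. \tag{8}$$

The choice $T=\mathrm{Id}$ rules out $\varphi=0$. Rescale so that $\|\varphi\|_\infty=1/2$, and then add $1/2$ to $\varphi$, which adds $1/2$ to both integrals. Now $\varphi$ has a Borel version with values in $[0,1]$, and the right side of (8) reads $\int\varphi g^*-\delta-\kappa\varepsilon^2$.

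Apply Lemma 7 with $\lambda=2\kappa+\delta/\varepsilon^2$. Since $\kappa\le\lambda/2$, it gives a pair for which the left side of (8) is at least

$$\int\varphi g^*-\kappa\varepsilon^2-\frac\delta2-\frac{16\varepsilon^2}{L\delta\sigma^2}=\int\varphi g^*-\kappa\varepsilon^2-\frac{17}{18}\,\delta .$$

This is a contradiction. ∎

*Proof of Corollary 3.* Apply Theorem 2 within each class, with $\varepsilon_y^2=\mathbb E[\|X'-X\|^2\mid Y=y]$. Averaging over classes gives (2), because $\mathbb E\,\varepsilon_Y\le\varepsilon$.

The two noise terms in (1) add up to a Gaussian of covariance $\sigma^2I$. Minkowski's inequality then bounds the budget by $\varepsilon+\sigma\sqrt d$. These two translations can be absorbed into the first and last factors of $T$.

For $h\in\mathcal H$, (2) gives $\mathbb E\,\ell(Y,h(a_Y(X)))\ge\mathbb E\,\ell(Y,h(X'+\sigma G))-\delta$. Given $G$, the classifier $h(\cdot+\sigma G)$ belongs to $\mathcal H$. Domination follows. ∎

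## B Proof of Proposition 4

Let $X$ be uniform on the ball $\Omega$ of radius $d$. Let $X'$ be its nearest point in a maximal $1$-separated set $\mathcal N\subset\Omega$.

By Markov's inequality, each of the events $\|\sigma G\|>1/4$ and $\|a(X)-X\|>8$ has probability at most $1/16$. Hence, for some realization of $a$, the sets

$$A_z=\{x\in\Omega:\|a(x)-z\|\le\tfrac14,\ \|a(x)-x\|\le8\},\qquad z\in\mathcal N,$$

cover at least half of the volume of $\Omega$.

These sets are at mutual distance at least $1/(2L)$. Their open $1/(4L)$-neighborhoods are therefore disjoint, and they lie in a ball of volume at most $e^{1/4}\operatorname{vol}\Omega$. Each $A_z$ lies in a ball of radius $9$. By the Brunn–Minkowski inequality, its neighborhood has volume at least $(1+\frac1{36L})^d\operatorname{vol}A_z$. Thus $(1+\frac1{36L})^d\le2e^{1/4}<e$, which gives $L\ge d/72$. ∎

## C Proof of Theorem 5

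We need a dimension reduction that preserves distances at all scales. It follows from standard results.

**Lemma 8.** *There is a universal $C_0$ with the following property. Let $F:\mathbb R^k\to\mathbb R^M$ be polynomial of degree at most $5$, let $\alpha\in(0,1)$, and let $d\ge C_0k/\alpha^2$. Then some linear map $\Pi:\mathbb R^M\to\mathbb R^d$ satisfies $\|v\|/(1+\alpha)\le\|\Pi v\|\le\|v\|$ for all $v$ in the image of $F$.*

*Proof.* Let $\mathcal S$ consist of the normalized nonzero vectors in the image. By Warren (1968), $l\ge k$ polynomials of degree at most $5$ in $k$ variables have at most $(40el/k)^k$ sign patterns. Apply this to the polynomials $\langle g_i,F(\cdot)\rangle$. It follows that the halfspaces $\{g:\langle g,v\rangle>0\}$, for $v\in\mathcal S$, form a class of VC dimension $O(k)$.

Such a class has a cover of radius $b<1$ and size $(2/b)^{O(k)}$ in $L^2$ of any probability measure (Vershynin, 2018, Theorem 8.3.18). Under the Gaussian measure, the squared $L^2$ distance between two of these halfspaces is the angle between their normals divided by $\pi$. So $\mathcal S$ has Euclidean covering numbers $(2/b)^{O(k)}$, and Dudley's integral gives $\mathbb E\sup_{v\in\mathcal S}|\langle g,v\rangle|=O(\sqrt k)$.

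For a $d\times M$ standard Gaussian matrix $\Xi$, the matrix deviation inequality (ibid., Theorem 9.1.1) then gives $\mathbb E\sup_{v\in\mathcal S}\big|\|\Xi v\|-\sqrt d\big|=O(\sqrt k)$. Rescale a suitable realization of $\Xi$. ∎

**Parameters.** Put

$$\alpha=\delta/5,\qquad m=\lceil16B/\alpha^3\rceil,\qquad R=2m/\pi,\qquad r=\alpha^2m/8,\qquad K=(1+\alpha)^3 .$$

Then $K\le2$, $r\ge2B/\alpha\ge2$ and $m\le17B/\alpha^3$. Let $n=4mq$ be the largest multiple of $4m$ not exceeding $\alpha^2d/(4C_0)$. Since $B\le c_\delta\sqrt d$, we have $n\ge\alpha^2d/(8C_0)$ if $c_\delta$ is small enough.

**Step 1: a space with symmetries.** Let $\mathbb H$ denote the quaternions, with units $\mathbf i,\mathbf j,\mathbf k$. Define

$$\Theta=\{(\theta_0,\dots,\theta_{m-1})\in(\mathbb H^q)^m:\ \|\theta_l\|^2=1/m\text{ for all }l\}.$$

This product of spheres lies in the unit sphere of $\mathbb R^n$. Two orthogonal maps preserve $\Theta$ and its uniform measure:

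$$(U\theta)_l=e^{2\pi\mathbf il/m}\theta_l,\qquad(V\theta)_l=\mathbf j\,\theta_l .$$

They satisfy $U^m=I$, $V^2=-I$ and $VU=U^{-1}V$. For any quaternion $w$ we have $\langle\theta_l,w\theta_l\rangle=\operatorname{Re}(w)/m$. Hence $\langle\theta,U^kV\theta\rangle=0$ for all $k$, and $\langle\theta,U^k\theta\rangle=0$ unless $m$ divides $k$. Therefore

$$\text{the }2m\text{ vectors }U^kV^b\theta\quad(0\le k<m,\ b\in\{0,1\})\quad\text{are orthonormal.} \tag{9}$$

Let $\Gamma$ be the group of transformations of $\Theta\times\mathbb R$ of the form

$$(\theta,t)\mapsto\big(\pm U^kV^b\theta,\ (-1)^bt+2k\big),\qquad k\in\mathbb Z,\ b\in\{0,1\}.$$

For $p=(\theta,t)$ and $p'=(\theta',t')$, let $\angle(\theta,\theta')$ be the angle in $\mathbb R^n$, and set

$$D(p,p')=\max\{R\,\angle(\theta,\theta'),\,|t-t'|\},\qquad\bar D(p,p')=\min_{\gamma\in\Gamma}D(p,\gamma p').$$

The group acts by isometries of $D$. By (9), every element other than the identity moves every point by at least $m$. So $\bar D(p,p')=D(p,p')$ whenever $D(p,p')\le m/2$.

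**Step 2: embedding the quotient.** Let $\xi(t)=(1,\cos(2t/R),\sin(2t/R))/\sqrt2$ and $\chi(\theta,t)=\theta^{\otimes4}\otimes\xi(t)$. Then

$$\langle\chi(p),\chi(p')\rangle=\cos^4\angle(\theta,\theta')\,\cos^2\frac{t-t'}R .$$

The map $\chi$ is invariant under the normal subgroup $\Gamma_0$ generated by $\theta\mapsto-\theta$ and $t\mapsto t+2m$, which has index $2m$. Define

$$\Psi(p)=\frac1{\sqrt{2m}}\sum_{\gamma\in\Gamma/\Gamma_0}\chi(\gamma p).$$

This map is $\Gamma$-invariant, and

$$\langle\Psi(p),\Psi(p')\rangle=\sum_{\gamma\in\Gamma/\Gamma_0}\langle\chi(p),\chi(\gamma p')\rangle. \tag{10}$$

In particular $\|\Psi(p)\|=1$, by (9).

All terms in (10) are nonnegative, so the sum is at least the term of the identity. For an upper bound, choose each representative $\gamma p'=(\theta^\gamma,t^\gamma)$ so that $\angle(\theta,\theta^\gamma)\le\pi/2$ and $|t-t^\gamma|\le m$. Writing $\bar D=\bar D(p,p')$, we then have $\bar D\le D(p,\gamma p')\le m=R\pi/2$. The corresponding term is thus at most $\langle\theta,\theta^\gamma\rangle^2\cos^2(\bar D/R)$. By (9) and Bessel's inequality, the sum is at most $\cos^2(\bar D/R)$. Together, the two bounds give

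$$R^2\sin^2(\bar D/R)\ \le\ \frac{R^2}2\|\Psi(p)-\Psi(p')\|^2\ \le\ 2R^2\angle(\theta,\theta')^2+(t-t')^2 .$$

The vector $\xi(\pm t+2k)$ is linear in $\xi(t)$. So $\Psi(p)-\Psi(p')$ is a polynomial of degree $5$ in the $2n+6\le4n$ variables $(\theta,\xi(t),\theta',\xi(t'))$. Let $\Pi$ be given by Lemma 8, and put $\Phi=(R/\sqrt2)\,\Pi\Psi$. This $\Gamma$-invariant map into $\mathbb R^d$ satisfies

$$\|\Phi(p)-\Phi(p')\|^2\le2R^2\angle(\theta,\theta')^2+(t-t')^2, \tag{11}$$

$$\bar D(p,p')\le2\|\Phi(p)-\Phi(p')\|, \tag{12}$$

$$D(p,p')\le(1+\alpha)^2\|\Phi(p)-\Phi(p')\|\quad\text{if }D(p,p')\le\alpha m. \tag{13}$$

For (12) we used $\sin x\ge2x/\pi$ on $[0,\pi/2]$. For (13) we used $\sin x\ge x/(1+\alpha)$ on $[0,\alpha\pi/2]$.

**Step 3: the task.** Let $\theta$ be uniform on $\Theta$. The class $Y=1$ has the law $P$ of $\Phi(\theta,0)$, and the class $Y=-1$ has the law $N$ of $\Phi(\theta,1)$.

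The finite group $\{\pm U^kV^b\}$ acts freely on $\Theta$. Choose a Borel representative $\theta^*$ of the orbit of $\theta$. By invariance, $P$ is the law of $\Phi(\theta^*,t)$ with $t$ an independent uniform even residue modulo $2m$. The same holds for $N$ with odd residues. By (12), the point $\Phi(\theta^*,t)$ determines $\theta^*$ and $t$ modulo $2m$.

Send this point to $\Phi(\theta^*,t+\frac12)$ if $t$ is even, and to $\Phi(\theta^*,t-\frac12)$ if $t$ is odd. Leave all other points of $\mathbb R^d$ fixed. This Borel map gives both classes the same law, and by (11) it moves points by at most $1/2$. Item 1 is proved.

**Step 4: the classifier.** Suppose $\|x-\Phi(p)\|\le r$. We estimate the $t$-coordinate of $x$ by

$$\omega_p(x)=\frac12\min_{p'}\big\{t'+K\|x-\Phi(p')\|\big\}+\frac12\max_{p'}\big\{t'-K\|x-\Phi(p')\|\big\},$$

where $p'=(\theta',t')$ ranges over the window $D(p,p')\le\alpha m$. This estimate has three properties.

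(a) The function $\omega_p$ is $K$-Lipschitz.

(b) If $\gamma\in\Gamma$ acts on the second coordinate by $t\mapsto\pm t+2k$, then $\omega_{\gamma p}=\pm\omega_p+2k$. Indeed, a reflection exchanges the minimum and the maximum.

(c) If $D(p,\tilde p)\le\alpha m/2$, then $\omega_p(x)=\omega_{\tilde p}(x)$ whenever both are defined.

To prove (c), note that (13) gives

$$t'+K\|x-\Phi(p')\|\ge t+\alpha D(p,p')-Kr,$$

while the value at $p'=p$ is at most $t+Kr$. Every minimizer thus has $D(p,p')\le2Kr/\alpha\le\alpha m/2$. The same holds for maximizers. So each of the two windows contains the optimizers of the other, which proves (c).

Now suppose both $\Phi(p)$ and $\Phi(\tilde p)$ are within $r$ of $x$. By (12), $\bar D(p,\tilde p)\le4r\le\alpha m/2$. By (b) and (c), the quantity

$$h(x)=\frac1K\Big(\frac12-\operatorname{dist}\big(\omega_p(x),2\mathbb Z\big)\Big)$$

therefore does not depend on the choice of $p$.

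Consider $h$ on the set of points within $r/2$ of the image of $\Phi$. It is $1$-Lipschitz there. For two points at distance at most $r/2$, this follows from (a) with a common $p$. For more distant points, it follows from $|h|\le1/2$ and $r/2\ge1$. Extend $h$ from this set to a $1$-Lipschitz function $\mathbb R^d\to[-\frac12,\frac12]$.

**Step 5: Lipschitz adversaries barely change the estimate.** Fix $t_0\in\{0,1\}$ and an $L$-Lipschitz map $a$. Define $\bar a(x)$ as $x$ plus the projection of $a(x)-x$ onto the centered ball of radius $r/2$. Its Lipschitz constant is at most $L+2\le3L$. Put

$$f(\theta)=\omega_{(\theta,t_0)}\big(\bar a(\Phi(\theta,t_0))\big)-t_0 .$$

By (c), the subscript can be held fixed in a neighborhood of any given $\theta$. By (a) and (11), $f$ is then locally Lipschitz on $\Theta$, with constant at most $K\cdot3L\cdot\sqrt2R\le6Lm$.

The transformation $(\theta,t)\mapsto(U^{t_0}V\theta,\,2t_0-t)$ belongs to $\Gamma$ and fixes the level $t=t_0$. Invariance of $\Phi$ and (b) give $f(U^{t_0}V\theta)=-f(\theta)$. Hence $\mathbb Ef=0$.

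Each factor of $\Theta$ is a sphere of dimension $4q-1$ and radius $m^{-1/2}$. The first nonzero Laplace eigenvalue of the product is therefore $m(4q-1)\ge3n/4$. The Poincaré and Chebyshev inequalities give

$$\Pr[|f|>\alpha]\le\frac{48L^2m^2}{\alpha^2n}=O\Big(\frac{L^2B^2}{\alpha^{10}d}\Big)\le\alpha ,$$

provided $c_\delta$ is small enough.

Apply this to each class and each realization of the adversary. By Markov's inequality, $\bar a_Y(X)\ne a_Y(X)$ has probability at most $4B^2/r^2\le\alpha$. So with probability at least $1-2\alpha\ge1-\delta$,

$$Y\,h(a_Y(X))\ge\frac{1/2-\alpha}{(1+\alpha)^3}\ge\frac{1-5\alpha}2=\frac{1-\delta}2 .$$

This proves item 2. Since $h$ is $1$-Lipschitz and $|h|\le1/2$, the $W_1$ distance between the attacked classes is at least

$$2\,\mathbb E\big[Y\,h(a_Y(X))\big]\ge(1-\delta)^2-\delta\ge1-3\delta .\qquad∎$$

## D Proof of Theorem 6

For the positive part of item 1, apply Corollary 3 with $\sigma=C\varepsilon/(2\sqrt d)$. The budget is $(1+C/2)\varepsilon\le C\varepsilon$, and the error is $12\sqrt d/(C\sqrt L)\le1/4$.

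For the negative part, let $c=2c_{1/10}$ and apply Theorem 5 with $\delta=1/10$ and $B=C/2$. Consider the 0–1 loss and all measurable classifiers. The merging attack has budget $\varepsilon=1/2$ and forces risk $1/2$. After any $L$-Lipschitz adversary of budget $C\varepsilon=B$, the sign of $h$ has risk at most $1/10$. No such adversary $\frac14$-dominates the attack.

Item 2 follows with $L=(1+\eta)^J$. A composition of $J$ maps that are $(1+\eta)$-Lipschitz is $L$-Lipschitz, and the adversary of Corollary 3 is such a composition. ∎
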